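# Limits of Parameter Selection in the Interior Algorithm for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A step of Ye's interior algorithm for convex quadratic programming is determined by a trust region multiplier $\mu$ and a barrier parameter $\lambda$. I show that no selection of these parameters improves its $O(\sqrt nL)$ iteration bound, provided the iterates are primal and dual feasible and $\lambda/\mu$ is bounded by a constant. No centering condition is imposed, and the selection may use full knowledge of the problem. For sizes $L$ from order $n^2$ up to an exponential in $n$, there are linear programs on which every such sequence from the analytic center needs $\Omega(\sqrt nL)$ steps to reach accuracy $2^{-L}$.

Two further results mark the limits of this statement. If one step may have arbitrarily large $\lambda/\mu$, then for almost every linear objective on a bounded region, some sequence of at most $2n+1$ steps from a central point reaches any accuracy. If $L$ exceeds a larger exponential in $n$, Ye's safeguard line search needs only $O(n^{1/4}L)$ iterations.

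**Key words:** Convex Quadratic Programming, Primal Scaling, Line Search, Iteration Lower Bound.

**Abbreviated title:** Limits of Parameter Selection

Ye [13] proved that a path-following algorithm scaled by the primal solution alone reduces the duality gap of a convex quadratic program at the ratio $1-\frac1{4\sqrt n}$. This gives $O(\sqrt nL)$ iterations for a problem with $n$ variables and size $L$. To obtain longer steps, he searched over the barrier parameter, subject to a safeguard that keeps the iterates near the central path. One may ask how much could be gained by also varying the trust region multiplier, looking several steps ahead, or discarding the safeguard.

Several lower bounds are known for related methods. Todd and Ye [12] showed that long-step primal-dual algorithms can need order $n^{1/3}$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [5] bent the central path with redundant constraints. Mut and Terlaky [11] used this device to force $n^{1/2-\delta}$ iterations of a predictor-corrector method, for any $\delta>0$.

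Another line of work gives bounds exponential in $n$ for trajectories in a neighborhood of the central path. It is due to Allamigeon, Benchimol, Gaubert and Joswig [1], Allamigeon, Gaubert and Vandame [2], and Kaul and Végh [7]. Their examples also have exponential size. As far as I know, no published lower bound for these path-following methods grows faster than $L$.

In this paper I obtain the full product $\sqrt nL$, without any neighborhood, for primal and dual feasible steps with bounded $\lambda/\mu$ (Theorem 1). The argument uses a property of primal scaling: the dual solutions of successive steps can be averaged so that a chosen complementarity product remains comparable to the largest one. I then show that a single step with large $\lambda/\mu$ can shorten such a run exponentially (Theorem 2). Finally, I determine the worst-case rate of the safeguard line search at extremely high accuracy (Theorem 3).

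The example uses repeated constraints, as in [5], and a hyperbolic version of the reflections of Ben-Tal and Nemirovski [3] (see also [6]). It approximates the square root function. Kaul and Végh [7] observed that the example of [1] does so within a large factor; here the relative error is $O(1/n)$.

## 1. The Two-Parameter Step

Consider

$$\text{QP}\qquad \text{minimize } f(x)=\tfrac12x^TQx+c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $Q$ is symmetric positive semi-definite and $A\in R^{m\times n}$ has rank $m<n$. As in [13], assume

A1. there is a feasible $x>0$;

A2. the feasible region is bounded.

Let $X=\operatorname{diag}(x)$, and let $e$ be the vector of ones. Products, powers and quotients of vectors are componentwise. The size $L$ is the number of bits needed to write $A,b,c,Q$ as integer arrays.

For $\lambda>0$, the central point $x(\lambda)$ is the feasible $x>0$ with $X(Qx+c-A^Ty)=\lambda e$ for some $y$. The analytic center is written $x(\infty)$. At that point, $X^{-1}e$ lies in the range of $A^T$.

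Given a feasible $x>0$ and parameters $\mu>0$, $\lambda\ge0$, the *step* of [13] solves

$$(Q+\mu X^{-2})\Delta x-A^Ty^+=\lambda X^{-1}e-(Qx+c),\qquad A\Delta x=0,$$

and sets $x^+=x+\Delta x$ and $s^+=Qx^++c-A^Ty^+$. With $d=X^{-1}\Delta x$, the first equation reads

$$Xs^+=\lambda e-\mu d. \tag{1}$$

Call the step *feasible* if $x^+>0$ and $s^+\ge0$. A *run* is a sequence of feasible steps. A *$\Gamma$-run* is a run with $\lambda\le\Gamma\mu$ at every step. The parameters are otherwise arbitrary, and the iterates may approach the boundary. When $Q=0$ and $\lambda>0$, the ratio $\lambda/\mu$ is the step length along the Newton direction of the barrier problem.

Write $z=x^Ts/n$ and $\alpha=1-\sqrt2/2$. The *safeguard* is

$$x>0,\qquad s>0,\qquad \|Xs-ze\|\le\alpha z. \tag{2}$$

Algorithm 2 of [13] starts from a feasible pair satisfying (2). It takes $\mu=z$ and selects $\lambda\in[0,(1-\alpha/\sqrt n)z]$ to minimize $z^+$, subject to (2) for the new pair. The theorem of [13] states that the right endpoint of this interval is admissible and gives

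$$z^+\le\Big(1-\frac1{4\sqrt n}\Big)z. \tag{3}$$

Thus both algorithms of [13] generate $1$-runs. So does the trust region method discussed there ($\lambda=0$), for as long as its dual solutions are feasible.

## 2. A Polygon Inscribed in a Parabola

Fix $\Gamma\ge1$ and integers $n,r$ with

$$N=\Big\lfloor\sqrt{n/(20\Gamma)}\Big\rfloor\ge1,\qquad \log_2(8N)\le r\le N^2/256. \tag{4}$$

Then $N\ge16$ and $W=n-4r-2\ge n/2$. Put $P_{-1}=1$, and for $j=0,\dots,r$ define

$$\rho_j=\frac{\lceil (N+1)P_{j-1}\rceil}{N},\qquad P_j=\rho_jP_{j-1},\qquad \theta_j=\ln\rho_j,\qquad M_j=\ln P_j .$$

Since $1+1/N\le\rho_j/P_{j-1}\le1+2/N$, we have, with $M_{-1}=0$,

$$\frac1{2N}\le\theta_j-M_{j-1}\le\frac2N,\qquad \frac{2^{j-1}}N\le M_j\le\frac{2^{j+2}}N. \tag{5}$$

The second pair of bounds follows by summing the recurrence $M_j=2M_{j-1}+(\theta_j-M_{j-1})$.

The example has $Q=0$ and $n$ nonnegative variables:

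$$\begin{array}{lll}
\text{LP}\quad&\text{minimize}&u_r\\
&\text{subject to}&w_i=u_0\qquad(i=1,\dots,W),\\
&&v_0=\rho_0^2u_0,\qquad v_r=1,\\
&&p_j+q_j=v_{j-1}-u_{j-1},\\
&&\rho_ju_j=u_{j-1}+p_j,\\
&&v_j=\rho_j(u_{j-1}+q_j)\qquad(j=1,\dots,r).
\end{array}$$

At a feasible point $u_0>0$, since otherwise all variables vanish. Hence all $u_j,v_j$ are positive, and we may define

$$g_j=\sqrt{u_jv_j},\qquad \phi_j=\tfrac12\ln(v_j/u_j).$$

Note that $g_0=\rho_0u_0$ is linear, $\phi_0=\theta_0$, and $u_r=g_r^2=e^{-2\phi_r}$.

The equations of level $j$ say that $(\rho_ju_j,\,v_j/\rho_j)$ lies on the segment from $(u_{j-1},v_{j-1})$ to $(v_{j-1},u_{j-1})$. Therefore

$$|\phi_j-\theta_j|\le\phi_{j-1},\qquad g_j\cosh(\phi_j-\theta_j)=g_{j-1}\cosh\phi_{j-1},\qquad g_j\ge g_{j-1}. \tag{6}$$

By induction,

$$0<\theta_j-M_{j-1}\le\phi_j\le M_j. \tag{7}$$

Starting from $u_0>0$, we thus always have $v_j>u_j$. We can choose $p_j,q_j>0$ at each level and finally scale to $v_r=1$, so A1 holds. A2 follows from (7) and $g_j\le g_r\le1$. The equations are independent, and $n-m=r$. The optimal value, attained when every $p_j=0$, is

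$$\omega=e^{-2M_r}.$$

**Lemma 1**

*Let $x$ be feasible and $1\le j\le r$. There is a feasible $x'$ with*
$$g_0'\ge g_j/\cosh(2/N)$$
*that differs from $x$ only in $w$ and in the $4j$ variables $u_{i-1},v_{i-1},p_i,q_i$, $1\le i\le j$. Moreover, some feasible point has $g_0\ge e^{-2/N}$.*

**Proof.** Consider nonnegative solutions of the homogeneous equations up to level $j$ with $g_0=1$ and $p_iq_i=0$ for all $i\le j$. They have $g_j=1$. Their values of $\phi_j$ form the set $\Phi_j=\theta_j\pm\Phi_{j-1}$, where $\Phi_0=\{\theta_0\}$.

The extreme elements of $\Phi_j$ are the two bounds in (7). Consecutive elements differ by at most $4/N$, since the only new gap at level $j$ has length $2\min\Phi_{j-1}\le4/N$.

Hence $\phi_j(x)$ lies between consecutive elements $\psi-\delta$ and $\psi+\delta$ of $\Phi_j$, with $\delta\le2/N$. Some convex combination of the two corresponding solutions has the same $\phi_j$ as $x$. It has $g_0=1$ and

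$$g_j\le\tfrac12(e^{\psi}u_j+e^{-\psi}v_j)=\cosh\delta .$$

Scale it to match the pair $(u_j,v_j)$ of $x$, and keep the higher levels of $x$. This gives $x'$. For the last claim, take the solution with $\phi_r=\min\Phi_r\le2/N$ and scale it to $v_r=1$. Q.E.D.

## 3. The Lower Bound

Let $c^0$ be the cost vector of LP. For use in Section 4, I allow any cost vector $c$ satisfying

$$|(c-c^0)^T(x-x')|\le\frac{\omega}{2n}\quad\text{for all feasible }x,x'. \tag{8}$$

Call a feasible $x>0$ *balanced* if there is a vector $s=tc-A^Ty$, with $t\ge0$, such that

$$0\le Xs\le e,\qquad x_is_i\ge\frac1{2\Gamma}\ \text{ for each of the } W \text{ variables } w. \tag{9}$$

The vector $s$ need not be a dual iterate, and the other products may vanish.

The first of the next two lemmas shows that, at a balanced point, each level acts almost as an exact reflection.

**Lemma 2**

*Let $x$ be balanced with $u_r\ge2\omega$, and put $\eta_j=4\sqrt j/N$. Then for $1\le j\le r$,*

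$$g_j\le g_0\cosh\eta_j,\qquad |\phi_j-\theta_j|\le\phi_{j-1}\le|\phi_j-\theta_j|+\eta_j .$$

**Proof.** Let $x^*$ be optimal for $c^0$. Then $tc^T(x-x^*)=s^T(x-x^*)\le n$, while $c^T(x-x^*)\ge\omega/2$ by (8). So $t\le2n/\omega$.

Take $x'$ from Lemma 1. It has the same $u_r$ as $x$, so (8) gives $s^T(x'-x)\le1$. In this sum, each of the $4j$ variables listed in Lemma 1 contributes at least $-1$. The variables $w$ are all multiplied by $g_0'/g_0$, and their products $x_is_i$ sum to at least $n/(4\Gamma)$. Thus

$$\frac{g_0'}{g_0}\le1+\frac{4\Gamma(4j+1)}n\le1+\frac j{N^2}\le\cosh\frac{\sqrt{2j}}N .$$

Since $\cosh\beta\cosh\gamma\le\cosh(\beta+\gamma)$ for $\beta,\gamma\ge0$, Lemma 1 yields $g_j/g_0\le\cosh\eta_j$. By (6),

$$\cosh\phi_{j-1}\le\cosh\eta_j\cosh(\phi_j-\theta_j)\le\cosh(\eta_j+|\phi_j-\theta_j|).$$

The remaining inequality is part of (6). Q.E.D.

The second lemma shows that the steps preserve balance without any safeguard.

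**Lemma 3**

*Take a feasible step with $\lambda\le\Gamma\mu$ from a balanced point $x$, and suppose $u_r\ge2\omega$ at both ends. Then every point of the segment $[x,x^+]$ is balanced.*

**Proof.** Let $s$ satisfy (9), and put $\kappa=\lambda/\mu$ and $\hat s=s^+/\mu$. By (1) and feasibility,

$$X\hat s=\kappa e-d\ge0,\qquad e+d>0 .$$

The components of $d$ belonging to $w$ have a common value $\delta\le\kappa$. Assume first that $\delta\ge-1/2$. I construct a nonnegative combination $s'$ of $s$ and $\hat s$ that satisfies (9) at $x^+$.

If $\kappa\le1+2\delta$, let

$$s'=\frac{(1+2\delta-\kappa)s+\hat s}{(1+\delta)^2}.$$

For every $i$, using $x_is_i\le1$,

$$x_i^+s_i'\le\frac{(1+d_i)(1+2\delta-d_i)}{(1+\delta)^2}=1-\frac{(d_i-\delta)^2}{(1+\delta)^2}\le1 .$$

For a variable $w$,

$$x_i^+s_i'=\frac{(1+2\delta-\kappa)\,x_is_i+(\kappa-\delta)}{1+\delta}.$$

This is a convex combination of $x_is_i$ and $1$, so it is at least $1/(2\Gamma)$.

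If $\kappa>1+2\delta$, let $s'=4\hat s/(1+\kappa)^2$. Then

$$x_i^+s_i'=\frac{4(1+d_i)(\kappa-d_i)}{(1+\kappa)^2}\le1 .$$

For a variable $w$ we have $1+\delta\ge1/2$ and $\kappa-\delta>(1+\kappa)/2$. Its product is therefore at least $1/(1+\kappa)\ge1/(2\Gamma)$.

So $x^+$ is balanced in both cases. Since $Q=0$, the point $x+\tau\Delta x$, $0<\tau\le1$, results from the feasible step with parameters $(\mu/\tau,\lambda)$. Hence the whole segment is balanced.

It remains to exclude $\delta<-1/2$. In that case, shorten the step until $\delta=-1/2$. The shortened segment is balanced by the above. Along it, $g_0$ falls linearly from some value $\gamma$ to $\gamma/2$. Since $u_r$ is linear and $u_r\ge g_0^2$ at both ends, the midpoint has

$$u_r\ge\tfrac58\gamma^2=\tfrac{10}9g_0^2 .$$

But $\eta_r\le1/4$ by (4), so Lemma 2 gives $u_r\le g_0^2\cosh^2(1/4)<1.07\,g_0^2$ there. This is a contradiction. Q.E.D.

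These lemmas lead to the main result.

**Theorem 1**

*Assume (4) and (8), and let $1\le\lambda_0\le\infty$. Every $\Gamma$-run from $x(\lambda_0)$ that reaches $u_r\le2\omega$ has at least*

$$2^{r-13}\ \ge\ 2^{-16}N\ln(1/\omega)$$

*steps.*

**Proof.** The starting point $x$ is balanced, with $s=X^{-1}e$ and $t=1/\lambda_0$. For every feasible $x'$,

$$W\frac{g_0'}{g_0}\le s^Tx'=n+tc^T(x'-x)\le n+2 .$$

The last claim of Lemma 1 now gives $g_0>0.4$. Hence $\phi_r=-\ln g_r<1$ at the start. Also $M_r\ge4$, by (4) and (5).

Join the iterates by segments, and stop the path at the first point where $u_r=2\omega$. A shortened step is again a feasible step with $\lambda\le\Gamma\mu$. By Lemma 3 the whole path is balanced, so Lemma 2 applies along it. Between its ends, $\phi_r$ increases by at least $M_r-2\ge2^{r-2}/N$. We may assume $r>13$, since at least one step is needed.

For $j=r,r-1,\dots,8$, we divide the path into at most $2^{r-j}$ arcs. Let $S_j$ be the sum, over these arcs, of the absolute change of $\phi_j$ between the ends of the arc. For $j=r$ there is one arc, and $S_r\ge2^{r-2}/N$.

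To pass from $j$ to $j-1$, take each arc at whose ends $\phi_j-\theta_j$ has opposite signs, and cut it at a point where $\phi_j=\theta_j$. This leaves the sum unchanged. On each resulting arc, $\phi_j$ and $|\phi_j-\theta_j|$ have the same absolute change. By Lemma 2,

$$S_{j-1}\ge S_j-2^{r-j+1}\eta_j .$$

Since $\sum_{j\ge9}\sqrt j\,2^{-j}\le\frac13\sum_{j\ge9}j2^{-j}<\frac1{64}$,

$$S_8\ge\frac{2^r}N\Big(\frac14-8\sum_{j\ge9}\sqrt j\,2^{-j}\Big)\ge\frac{2^{r-3}}N .$$

On one segment, $v_8/u_8$ is a quotient of positive affine functions, so $\phi_8$ is monotone. By (5) and (7), it varies there by at most $2^{10}/N$. Its total variation along the path is at least $S_8$, so there are at least $2^{r-13}$ segments. Finally, $\ln(1/\omega)=2M_r\le2^{r+3}/N$. Q.E.D.

**Corollary**

*Fix $\Gamma\ge1$. For all large $n$ and every $\ell$ with $n^2\le\ell\le2^{n/(6000\Gamma)}$, there is a linear program with $n$ variables and size $L=\Theta(\ell)$, satisfying A1 and A2, with the following property. Every $\Gamma$-run from the analytic center needs $\Omega(\sqrt nL)$ steps to come within $2^{-L}$ of the optimal value.*

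**Proof.** Take $c=c^0$ and $r=\lceil\log_2(N\ell)\rceil$. Then (4) holds for large $n$, and $M_r=\Theta(\ell)$. After clearing denominators, $L=\Theta(n^2+M_r)=\Theta(\ell)$.

Each integer $N\rho_j$, $j\ge1$, occurs at least twice in $A$ up to sign, and $(N\rho_0)^2$ occurs once. So $2^L\ge P_r^2=1/\omega$, and accuracy $2^{-L}$ requires $u_r\le2\omega$. Theorem 1 gives at least $2^{-13}N\ell$ steps. Q.E.D.

The next question is what happens when $\lambda/\mu$ is not bounded.

## 4. The Effect of One Long Step

In this section $Q=0$, the feasible region is any region satisfying A1 and A2, and $D=\dim\ker A$. The idea is to use short steps to give the centering error a prescribed direction, and then to magnify that error. This requires a rank condition like the controllability condition for linear systems.

For a feasible $x>0$, let $\Pi$ be the orthogonal projection onto $T=\ker(AX)$. Put

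$$a=\Pi e,\qquad Hh=\Pi(ah)\quad(h\in T).$$

Call $x$ *regular* if $a,Ha,\dots,H^{D-1}a$ span $T$.

**Lemma 4**

*Almost every feasible $x>0$ is regular.*

**Proof.** The Gram determinant of these vectors is rational in $x$, so one regular point suffices. Use induction on $D$, without any rank assumption on $A$. The case $D=0$ is trivial.

Choose a facet, and let $J$ index the variables that vanish on it. In the other variables, the facet satisfies A1 and A2 and has dimension $D-1$. Mark its objects by hats. The rational function $\det(I-\hat H)$ equals $1$ at the analytic center of the facet, where $\hat a=0$. By induction, the facet therefore has a regular point $\hat x$ at which $1$ is not an eigenvalue of $\hat H$.

Let $x>0$ tend to $\hat x$. The space $T$ is spanned by the directions of the facet, scaled by $X^{-1}$, together with $X^{-1}(x-\hat x)$. The last vector tends to the indicator vector $e_J$. Hence

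$$T\to\hat T\oplus\operatorname{span}(e_J),\qquad a\to\hat a+e_J,\qquad H\to\hat H\oplus1 .$$

The minimal polynomial of $\hat a$ under $\hat H$ has degree $D-1$ and does not vanish at $1$. So the minimal polynomial of $\hat a+e_J$ under $\hat H\oplus1$ has degree $D$. The Gram determinant thus has a nonzero limit, and $x$ is regular near $\hat x$. Q.E.D.

Suppose now that $x(1)$ is regular. Steps are invariant under positive scaling of the variables, so we may assume $x(1)=e$. From here on, $T,\Pi,a,H$ refer to this point, and $\Pi c=a\ne0$.

Let $\Pi'$ be the orthogonal projection onto $T'=T\cap a^\perp$. Define

$$h_1=\Pi'(a^2),\qquad H'h=\Pi'(ah).$$

The span of $a,h_1,H'h_1,H'^2h_1,\dots$ is invariant under $H$, so it equals $T$. Consequently the vectors $H'^kh_1$, $0\le k\le D-2$, span $T'$.

For feasible $x$ near $e$, write

$$\Pi X^{-1}e=t(x)a+E(x),\qquad E(x)\in T'.$$

Then $t(e)=1$ and $E(e)=0$. Given $\kappa>0$ and a small $\tau$, take the step with $\lambda=1/(t(x)-\tau)$ and $\mu=\lambda/\kappa$. Applying $\Pi X^{-1}$ to (1) gives

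$$\Pi X^{-2}\Delta x=\kappa\,(E(x)+\tau a). \tag{10}$$

As $x\to e$, the operator $\Pi X^{-2}$ on $T$ tends to the identity. Hence $Xs^+=\lambda(e-d/\kappa)$ is positive for $x$ near $e$ and small $\tau$, whatever the value of $\kappa$. If $x^+>0$, the identity $1/x^+=1/x-\Delta x/x^2+(\Delta x)^2/(x^2x^+)$ gives

$$E(x^+)=(1-\kappa)E(x)+\Pi'\frac{(\Delta x)^2}{x^2x^+}. \tag{11}$$

Let $V_k$ be the set of $h\in T'$ for which there are $2$-runs of $k$ steps from $e$, with endpoints $x^\nu\to e$, and nonzero numbers $\zeta_\nu\to0$ such that $E(x^\nu)/\zeta_\nu\to h$. The set $V_k$ is closed, by a diagonal argument, and is invariant under real scaling. Also $0\in V_0$.

**Lemma 5**

$V_{2D-2}=T'$.

**Proof.** Let $h\in V_k$ and $\beta\in R$. Extend the $\nu$th run by the step with $\kappa=1-\beta\zeta_\nu$ and $\tau=\zeta_\nu$. By (10), $\Delta x=\zeta_\nu(h+a+o(1))$, so this step is feasible for large $\nu$. Dividing (11) by $\zeta_\nu^2$ shows that

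$$\beta h+h_1+2H'h+\Pi'(h^2)\in V_{k+1}. \tag{12}$$

Replace $(h,\beta)$ by $(\delta h,\beta/\delta)$ and let $\delta\to0$. This gives $\beta h+h_1\in V_{k+1}$. By scaling and closedness,

$$h\in V_k\ \Longrightarrow\ \operatorname{span}(h,h_1)\subset V_{k+1}. \tag{13}$$

Next, (12) with $(\delta h,0)$ gives $h'=h_1+2\delta H'h+\delta^2\Pi'(h^2)\in V_{k+1}$. By (13), $(h'-h_1)/(2\delta)+\gamma h_1\in V_{k+2}$ for every $\gamma$. Letting $\delta\to0$,

$$H'h+\gamma h_1\in V_{k+2}.$$

Starting from $h=0$ and applying this $D-1$ times produces every linear combination of the vectors $H'^kh_1$, $0\le k\le D-2$. Q.E.D.

**Theorem 2**

*Let $Q=0$ and assume A1 and A2. For almost every $c$ and every $\epsilon>0$, there is a run from $x(1)$ of at most $2(n-m)+1$ steps that ends with $z<\epsilon$. All its steps but one have $\lambda\le2\mu$.*

**Proof.** The projection of $c$ onto $\ker A$ equals that of $X^{-1}e$ at $x=x(1)$. This is a smooth function of $x$ between spaces of dimension $D$, so it maps null sets to null sets. By Lemma 4, $x(1)$ is regular for almost every $c$. Scale so that $x(1)=e$.

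Choose $0<\lambda'<\epsilon$, and write $x(\lambda')-e=h+\gamma a$ with $h\in T'$. Lemma 5 supplies runs of $2D-2$ steps with $E(x^\nu)/\zeta_\nu\to h$. If $\zeta_\nu<0$, add a step with $\kappa=2$ and $\tau=0$. By (11), it replaces $E$ by $-E+O(\zeta_\nu^2)$. So we may assume $\zeta_\nu>0$.

Now take $\kappa=1/\zeta_\nu$ and $\tau=\gamma\zeta_\nu$. By (10), $x^+\to x(\lambda')>0$, so the step is feasible for large $\nu$.

Finish with $\lambda=\mu=\lambda'$. From $x(\lambda')$ itself, this step gives $\Delta x=0$ and $Xs^+=\lambda'e$. By continuity it is feasible and gives $z<\epsilon$ for large $\nu$. Q.E.D.

Theorem 2 is an existence statement and not an algorithm, since its parameters depend on the target $x(\lambda')$. It shows that the bound on $\lambda/\mu$ cannot be removed from Theorem 1. For almost every $c$ satisfying (8), a $\Gamma$-run from $x(1)$ needs $2^{r-13}$ steps to reach $u_r\le2\omega$. With one long step allowed, $2r+1$ steps suffice.

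## 5. The Safeguard Line Search at Very High Accuracy

I now return to a general QP with real data, and show that the Corollary needs an exponential upper limit on $L$. Algebraic counting along the central path appears in [4]. The exponent $1/4$ appears in the heuristic probabilistic analysis of [9], and the slowing effect of degeneracy was studied in [10].

Let $a(\lambda)=d\ln x(\lambda)/d\ln\lambda$. At $x=x(\lambda)$, it is the unique vector satisfying, for some $y'$,

$$AXa=0,\qquad X(QXa-A^Ty')=\lambda(e-a). \tag{14}$$

Call $\lambda$ *exceptional* if $\|a(\lambda)\|_\infty>2$.

**Lemma 6**

*Algorithm 2 has at most $2^{O(n)}$ iterations at which $z$ is exceptional, independently of the data.*

**Proof.** Let $\lambda'<\lambda$, with central pairs $(x',s')$ and $(x,s)$. Convexity gives $(x-x')^T(s-s')\ge0$, that is,

$$\lambda'\sum_i\frac{x_i}{x_i'}+\lambda\sum_i\frac{x_i'}{x_i}\le n(\lambda+\lambda').$$

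Hence $|\ln(x_i/x_i')|\le\ln(\lambda/\lambda')+\ln(2n)$. An interval on which $a_i>2$, or on which $a_i<-2$, therefore has logarithmic length at most $\ln(2n)$. By (3), it contains at most $4\sqrt n\ln(2n)+1$ of the values of $z$.

Each set $\{\lambda>0:\pm a_i(\lambda)>2\}$ is the projection of a real algebraic set. That set is defined by the central path equations, (14), and

$$\lambda\xi_0^2=1,\qquad x_j\xi_j^2=1\ \ (1\le j\le n),\qquad(\pm a_i-2)\xi_{n+1}^2=1 .$$

These equations have degree at most $3$ in at most $5n+3$ unknowns. By Milnor [8], a subset of $R^k$ defined by equations of degree at most $3$ has at most $3\cdot5^{k-1}$ connected components. So there are $2^{O(n)}$ intervals in all. Q.E.D.

**Lemma 7**

*If $z$ is not exceptional, Algorithm 2 gives $z^+\le(1-n^{-1/4}/400)z$.*

**Proof.** Let $(x,s)$ be the current pair and $(\bar x,\bar s)$ the central pair with parameter $z$. Put $\chi=\bar x/x$. From $(\bar x-x)^T(\bar s-s)\ge0$ and (2),

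$$\frac{\|\chi-e\|^2}{1+\|\chi-e\|}\le\sum_i\frac{(\chi_i-1)^2}{\chi_i}\le\alpha\|\chi-e\|.$$

So $\|\chi-e\|\le1/2$, and hence $\|1/\chi-e\|\le1$.

Define a linear map $G$ by $Gh=d$, where

$$AXd=0,\qquad d+X(QXd-A^Ty')/z=h\quad\text{for some }y'.$$

Then $d^Th\ge\|d\|^2$, so $\|G\|\le1$. With $a=a(z)$, equation (14) gives $G(\chi a+(e-a)/\chi)=\chi a$. The argument of $G$ here differs from $e$ by $(\chi-e)a+(1/\chi-e)(e-a)$, which has norm at most $4$. Thus $\|Ge\|_\infty\le7$.

Let $\sigma=n^{-1/4}/200$, and try $\lambda=(1-\sigma)z$. By (1),

$$d=-\sigma Ge+G(e-Xs/z),\qquad X^+s^+/z=(1-\sigma)e-(\sigma d+d^2).$$

We have $\|d\|_4\le7/200+\alpha<0.33$, so $x^+>0$ and $s^+>0$. Moreover,

$$\|\sigma d+d^2\|\le\sigma(7\sigma\sqrt n+\alpha)+\|d\|_4^2<0.12 .$$

Hence $z^+>0.87z$ and $\|X^+s^+-z^+e\|<0.12z<\alpha z^+$, so (2) holds. Since $\sigma d_i+d_i^2\ge-\sigma^2/4$, we also have $z^+\le(1-\sigma/2)z$.

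If $\sigma\ge\alpha/\sqrt n$, this $\lambda$ lies in the search interval, and the line search does at least as well. Otherwise (3) already gives the claim. Q.E.D.

**Theorem 3**

*There is an absolute constant $C$ with the following properties.*

*(a) On every QP satisfying A1 and A2, Algorithm 2 reaches $z<\epsilon$ from $z^0\ge\epsilon$ within $400\,n^{1/4}\ln(z^0/\epsilon)+C^n$ iterations.*

*(b) Let $n$ be even. Apply Algorithm 2 to minimizing $\frac12\sum_{i=1}^{n/2}x_i^2$ subject to $x_i+x_i'=1$ and $x_i,x_i'\ge0$, starting with the same primal and dual values in every pair. Then each iteration with $z\le1/n$ has $z^+\ge(1-Cn^{-1/4})z$.*

**Proof.** Part (a) follows from Lemmas 6 and 7.

For (b), we may assume that $n$ is large. All pairs remain equal, so drop the index. Write $\approx$ for equality up to $O(n^{-1/2})$.

The dual equations give $s=x+s'$, and (2) gives $xs/z\approx x's'/z\approx1$. Since $x^2\le xs\le2/n$, we have $x\approx0$ and $x^2/z\approx1$. Put $\kappa=\lambda/z\le1$. Feasibility gives $|d|\le1$, and so $d'=-xd/x'\approx0$.

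Multiplying $s^+=x^++s'^+$ by $x/z$ and using (1),

$$\kappa-d=\frac{x^2}z(1+d)+\frac x{x'}(\kappa-d')\approx1+d .$$

The two new products, divided by $z$, are therefore

$$(1+d)(\kappa-d)\approx(1+d)^2,\qquad(1+d')(\kappa-d')\approx1+2d .$$

By (2) they differ by $O(n^{-1/2})$. Thus $d^2=O(n^{-1/2})$, and $z^+/z\ge1-O(n^{-1/4})$. Q.E.D.

The initialization of [13] at the analytic center allows $z^0\le2^{O(L)}$. For $L\ge C^n$, part (a) then gives a $1$-run of $O(n^{1/4}L)$ steps to accuracy $2^{-L}$. So the Corollary cannot extend to that range. Part (b) shows that the exponent $1/4$ in (a) is exact.

## 6. Summary

With primal and dual feasibility and bounded $\lambda/\mu$, the best selection of the two parameters needs $\Theta(\sqrt nL)$ steps in the worst case, for $L$ from order $n^2$ up to an exponential in $n$. In this range, the worst-case order of Ye's fixed selection is not improved by a line search, by foresight, or by removing the safeguard. One unrestricted step removes the dependence on $L$ for almost every linear objective, though only in the sense of existence. Beyond a larger exponential, the safeguard line search itself lowers the exponent from $1/2$ to $1/4$.

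The constants have not been optimized. The lower bound concerns the objective values of the iterates, and does not cover presolving, rounding to a vertex, or steps that violate dual feasibility.
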